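# Universal Variable-Length Coding with Cost Allowing Non-Vanishing Error Probability: Second- and Third-Order Limits for Smooth Source Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed-to-variable length codes with a regular cost function whose error probability must be at most $\varepsilon\in(0,1)$ for every source in a class. The class is a smooth, identifiable $k$-parameter family of finite-alphabet sources with positive probabilities and exponentially fading memory. Memoryless, Markov and hidden Markov families are examples. We show that, at every interior parameter, the varentropy $V$ in the negative second-order term of the minimum average cost is replaced by $V-\nabla H^{\mathsf T}J^{-1}\nabla H$. Here $H$ is the entropy rate and $J$ is the Fisher information rate. The price of universality is therefore of order $\sqrt n$, rather than $\log n$, wherever $\nabla H\ne0$. For full-dimensional memoryless and Markov classes, the whole second-order gain from allowing errors is lost. We also show that the third-order term is $(1-\varepsilon)\frac k2\log n$ for most parameters, and we determine the second-order term when the parameter is known to within $r/n$.

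## I. Introduction

Variable-length codes that are allowed to fail have been analyzed mainly for a known source. Han [1] has treated vanishing error probabilities, and Koga and Yamamoto [2] have treated a constant error probability $\varepsilon$. For a memoryless source with entropy $H$ and varentropy $V$, Kostina et al. [3] have shown that the minimum average length is
$$
(1-\varepsilon)nH-\sqrt{nV}\,I(\varepsilon)+O(\log n),\qquad I(p):=\Phi'(\Phi^{-1}(p)), \tag{1}
$$
where $\Phi$ is the standard Gaussian distribution function. Sakai et al. [4] have found the third-order term for codes without the prefix condition. Yagi and Nomura [5] have given first- and second-order formulas for general sources and regular cost functions. They have also observed that one *dominant set*, the set of correctly decoded sequences, serves all such cost functions.

This leads us to ask whether one dominant set can also serve many sources. For error-free codes, ignorance of $k$ parameters costs only $\frac k2\log n$, as shown by Rissanen [6] and refined by Clarke and Barron [7]. Under the overflow criterion, Kosut and Sankar [8] have likewise found that universality over memoryless sources affects only the logarithmic term. Kuzuoka [9] has constructed universal codes with non-vanishing error from universal lossless codes. To our knowledge, the second-order limit of the average length under an error guarantee for a whole class has not been determined, even for Bernoulli sources.

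In this paper, we determine this limit and the next term. For the regular classes of Definition 2, the optimum average cost, multiplied by the cost capacity, is
$$
(1-\varepsilon)nH-\sqrt{n\left(V-\nabla H^{\mathsf T}J^{-1}\nabla H\right)}\;I(\varepsilon)+(1-\varepsilon)\frac k2\log n+o(\log n). \tag{2}
$$
One sequence of deterministic codes has cost at most (2) for all sources in the class. The first two terms cannot be improved at any interior parameter, even by a code designed for that parameter. The coefficient of the third term can be improved only on parameter sets of vanishing measure. The quantity subtracted from $V$ is the Cramér–Rao bound for estimating the entropy rate within the class.

The main difficulty is in the direct part. An unused error probability $\delta$ costs about $nH\delta$. We therefore need a dominant set that rejects the right sequences and has probability $1-\varepsilon+O(1/n)$ under every source. This accuracy is beyond the normal approximation. We obtain it by generating the rejection probability as a process that is almost exactly a martingale under all sources at once.

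Several ingredients come from statistics and probability. Removing the score from a statistic is the idea of Neyman's $C(\alpha)$ tests [10], and a residual variance of this form appears in Cox's test [11]. Bias removal by Taylor expansion and sample splitting is used in functional estimation [12], [13]. Our martingale is a discrete version of one used for Gaussian isoperimetry [14], and it is related to the betting proofs of central limit theorems in [15].

## II. Universal Variable-Length Coding with Cost

All logarithms are natural. The source alphabet $\mathcal X$ is finite with $|\mathcal X|\ge2$, and the code alphabet is $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$.

The cost function is *regular* as in [5]. That is, $c(y_1^l)=\sum_i c(y_i|y_1^{i-1})$ with summands in $[c_{\min},c_{\max}]\subset(0,\infty)$, and a single number $\alpha_c$ satisfies $\sum_y e^{-\alpha_c c(y|y_1^{i-1})}=1$ for all $y_1^{i-1}$. This number is the cost capacity in nats. We use two known facts [16], [5].

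- **(F1)** Every prefix-free set of words satisfies $\sum_{\boldsymbol y} e^{-\alpha_c c(\boldsymbol y)}\le1$.
- **(F2)** For every positive distribution $q$ on a finite set, there is a one-to-one prefix code with $\alpha_c c(\varphi(x))\le\log\frac{2}{q(x)}+\alpha_c c_{\max}$.

A code consists of an encoder $\varphi_n:\mathcal X^n\to\mathcal Y^*$ with prefix-free image and a decoder $\psi_n$. Its dominant set is $D_n=\{x:\psi_n(\varphi_n(x))=x\}$.

Let $\{P_\theta\}_{\theta\in U}$ be stationary sources indexed by an open set $U\subset\mathbb R^k$. Let $\Theta\subset U$ be compact and convex with nonempty interior, and fix $\varepsilon\in(0,1)$.

**Definition 1.** A code is an $(n,\varepsilon,\Theta)$ *code* if $P_\theta(D_n^c)\le\varepsilon$ for all $\theta\in\Theta$. Its normalized average cost is
$$L_n(\theta)=\alpha_c\,\mathbb E_\theta\, c(\varphi_n(X^n)).$$

**Definition 2.** The class is *regular* if the following conditions hold, with constants $C,C_\nu$ and $\rho\in(0,1)$ independent of $\theta\in U$.

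- **(A1)** $P_\theta(x^n)$ is positive and $C^\infty$ in $\theta$, and $|\partial^\nu P_\theta(x^n)|\le C_\nu n^{|\nu|}P_\theta(x^n)$ for every multi-index $\nu$.
- **(A2)** $|\log P_\theta(x_0|x_{-j}^{-1})-\log P_\theta(x_0|x_{-j+1}^{-1})|\le C\rho^j$ for $j\ge1$.
- **(A3)** $|P_\theta(A\cap B)-P_\theta(A)P_\theta(B)|\le C\rho^jP_\theta(A)P_\theta(B)$ whenever $A$ depends on times $\le0$ and $B$ depends on times $\ge j\ge1$.
- **(A4)** For some $r_0$, the map $\pi(\theta)=(P_\theta(w))_{w\in\mathcal X^{r_0}}$ is injective and its derivative has rank $k$.

**Remark 1.** After $U$ is shrunk to a relatively compact neighborhood of $\Theta$, (A1)–(A3) hold for every smooth family of memoryless sources, finite-order Markov sources or finite hidden Markov sources with positive transition and emission probabilities. Indeed, $P_\theta(x^n)$ is a sum of products of $O(n)$ positive smooth factors, which gives (A1). Condition (A2) is the exponential forgetting property [17], and (A3) follows from the Perron–Frobenius theorem. Condition (A4) is an identifiability assumption. □

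We write $\imath_n=-\log P_\theta(X^n)$, $S_n=\nabla\log P_\theta(X^n)$ and $H_n=\mathbb E_\theta\imath_n$, and we define
$$
H=\lim_n\frac{H_n}n,\qquad V=\lim_n\frac{\operatorname{Var}_\theta\imath_n}{n},\qquad J=\lim_n\frac{\operatorname{Cov}_\theta S_n}{n}.
$$
Lemma 1 below shows that these limits exist and that $J$ is invertible. Put
$$
v=J^{-1}\nabla H,\qquad V_\parallel=\nabla H^{\mathsf T}J^{-1}\nabla H,\qquad V_\perp=V-V_\parallel .
$$
For $u\in\mathbb R^k$, let $|u|_J^2=u^{\mathsf T}Ju$ and
$$
W_n^u=\imath_n-H_n-u\cdot S_n,\qquad \sigma^2(u)=V-2u\cdot\nabla H+|u|_J^2=V_\perp+|u-v|_J^2. \tag{3}
$$
We abbreviate $W_n^v$ to $W_n$. When the parameter matters, we write this function of $x^n$ as $W_{n,\theta}$.

Fix a compact convex set $\Theta^+\subset U$ that contains $\Theta$ in its interior. From now on, constants may depend on the class, on $c$ and on $\varepsilon$. They are uniform for $\theta$ in compact subsets of $U$ and for bounded $u$. The $L^p$ norm under $P_\theta$ is $\|\cdot\|_p$, where $p<\infty$. For $F:\mathcal X^n\to\mathbb R$, let $\|F\|_*$ be the least $B$ for which there is a representation
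$$
F(x^n)=\sum_{1\le s\le t\le n}f_{s,t}(x_s^t),\qquad |f_{s,t}|\le B\rho^{(t-s)/2}.
$$

**Lemma 1.** A regular class has the following properties.

(a) $\|\partial^\nu\imath_n\|_*\le C_\nu$ for all $\nu$, and $P_\theta(x^n)\le e^{-n/C}$. Moreover,
$$
W_n^u=\sum_{1\le s\le t\le n}w_{t-s}(X_s^t), \tag{4}
$$
where $w_j$ does not depend on $n$, has mean zero and satisfies $|w_j|\le C\rho^{j/2}$.

(b) If $\|F_i\|_*\le1$, the joint cumulant of $F_1,\dots,F_m$ is at most $C_mn$ in absolute value. Also, $\|F_1-\mathbb E_\theta F_1\|_p\le C_p\sqrt n$, and each derivative of $\theta\mapsto\mathbb E_\theta F_1$ is $O(n)$.

(c) $H$, $V$ and $J$ are smooth, and $J$ is positive definite. The quantities $H_n$, $\operatorname{Var}\imath_n$, $\operatorname{Cov}(\imath_n,S_n)$ and $\operatorname{Cov}S_n$ differ by $O(1)$ from $nH$, $nV$, $n\nabla H$ and $nJ$, respectively. For an interval $A\subset[1,n]$, let $W^u(A)$ be the part of (4) with $[s,t]\subset A$. Then
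$$
\mathbb E_\theta[W^u(A)\,W^u_n]=|A|\,\sigma^2(u)+O(1). \tag{5}
$$

(d) $\sum_{x\in\mathcal X^n}|\partial^\nu P_\theta(x)|\le Cn$ for $|\nu|=2$.

(e) For $n\ge2r_0$, let $\hat\pi(x^n)$ be the empirical distribution of the $r_0$-words in $x^n$. Let $\hat\theta(x^n)$ minimize $|\pi(\cdot)-\hat\pi|$ over $\Theta^+$. For $\theta\in\Theta^+$, we have $\mathbb E_\theta\hat\pi=\pi(\theta)$ and
$$\|\hat\pi-\pi(\theta)\|_p+\|\hat\theta-\theta\|_p\le C_pn^{-1/2}.$$

Set $g=\lceil 40\log n/\log(1/\rho)\rceil$. The following consequence of (A3) and (4) is used repeatedly.

- **(S)** The terms of (4) with $t-s\ge g$ have total size $O(n^{-19})$. The joint law of the source on at most $n$ intervals at mutual distances at least $g$ is within $O(n^{-19})$, in total variation, of the product of its marginals.

**Lemma 2.** Let $Z$ be standard Gaussian and let $\sigma=\sigma(u)$. For every real $z$,
$$
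\left|\mathbb E_\theta(W_n^u-z)_+-\mathbb E(\sigma\sqrt n\,Z-z)_+\right|\le\delta_n(u):=
\begin{cases}C\sqrt g/\sigma^2&\text{if }\sigma>0,\\ C&\text{if }\sigma=0.\end{cases}
$$

Both lemmas follow by standard methods. Their proofs are in Appendix A.

## III. Finite-Length Analysis

### A. Converse Bound

The first bound holds for arbitrary sources. It measures the cost under one source and the error probability under another.

**Theorem 1 (Converse).** Let $P$ and $P'$ be distributions on $\mathcal X^n$, and let $\imath=-\log P(X^n)$. Suppose that a code satisfies $P'(D_n^c)\le\varepsilon$, and put $q(x)=e^{-\alpha_c c(\varphi_n(x))}$ for $x\in D_n$. Then
$$
\alpha_c\,\mathbb E_P\,c(\varphi_n(X^n))\ge\mathbb E_P[\mathbf 1_{D_n}\imath]+\Delta(P),\qquad
\Delta(P):=\sum_{x\in D_n}P(x)\log\frac{P(x)}{q(x)}\ge-1, \tag{6}
$$
and for every $\lambda\ge0$,
$$
\mathbb E_P[\mathbf 1_{D_n}\imath]\ge\mathbb E_P\min\left\{\imath,\ \lambda\frac{P'(X^n)}{P(X^n)}\right\}-\lambda\varepsilon. \tag{7}
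$$

(*Proof*) The first inequality in (6) follows by omitting the cost outside $D_n$. The encoder is one-to-one on $D_n$, so $\sum_{D_n}q\le1$ by (F1). The log-sum inequality then gives $\Delta(P)\ge P(D_n)\log P(D_n)\ge-1$. For (7), bound the minimum by its first argument on $D_n$ and by its second argument on $D_n^c$. □

### B. Achievability Bound

A *rejection rule* is a function $M:\mathcal X^n\to[0,1]$. We write $\beta(\theta)=\mathbb E_\theta M$.

**Theorem 2 (Achievability).** For a regular class there are $n_0$ and $C$ with the following property. For every $n\ge n_0$ and every rejection rule $M$, there is a code such that, for all $\theta\in\Theta$,
$$
P_\theta(D_n^c)\le\beta(\theta)+n^{-2},\qquad
L_n(\theta)\le\mathbb E_\theta[(1-M)\imath_n]+(1-\beta(\theta))\frac k2\log n+C.
$$

(*Proof*) Put each $x$ into a set $D$ independently with probability $1-M(x)$. By Lemma 1(a), the random variables $P_\theta(D)$ and $\mathbb E_\theta[\mathbf 1_D\imath_n]$ have variance at most $Cn^2e^{-n/C}$. They and their means are $Cn^2$-Lipschitz in $\theta$. Apply Chebyshev's inequality and the union bound on an $n^{-5}$-net of $\Theta$. This yields a set $D$ for which both variables are within $n^{-2}$ of their means for all $\theta\in\Theta$.

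Let $\mathcal G\subset\Theta$ be an $n^{-1/2}$-net with $|\mathcal G|\le Cn^{k/2}$, and let $q$ be the average of $P_{\theta'}$ over $\theta'\in\mathcal G$. Encode $x\in D$ by the letter $1$ followed by its codeword from (F2). Here (F2) is applied to the conditional cost given the first letter, which is regular with the same $\alpha_c$. Encode every $x\notin D$ by the letter $2$. Then $D_n\supset D$. If $\theta'\in\mathcal G$ is nearest to $\theta$, we have
$$
L_n(\theta)\le\mathbb E_\theta[\mathbf 1_D\imath_n]+P_\theta(D)\log|\mathcal G|+\mathbb E_\theta\left|\log\frac{P_\theta(X^n)}{P_{\theta'}(X^n)}\right|+C.
$$
By Taylor's theorem and Lemma 1, the third term is at most $|\theta'-\theta|\,\mathbb E_\theta|S_n|+Cn|\theta'-\theta|^2\le C$. □

Since $\mathbb E_\theta[MS_n]=\nabla\beta$, the main term in Theorem 2 satisfies, for every $u$,
$$
\mathbb E_\theta[(1-M)\imath_n]=(1-\beta)H_n-\mathbb E_\theta[MW_n^u]-u\cdot\nabla\beta. \tag{8}
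$$
By Lemma 1(d), the second derivatives of $\beta$ are $O(n)$ for every rule.

## IV. Asymptotic Analysis

### A. Coding Theorem

Define
$$
\Lambda_n(\theta)=(1-\varepsilon)nH(\theta)-\sqrt{nV_\perp(\theta)}\;I(\varepsilon).
$$

**Theorem 3 (Optimum Universal Cost).** For every regular class, every regular cost function and every $\varepsilon\in(0,1)$, the following statements hold.

(i) There is a sequence of $(n,\varepsilon,\Theta)$ codes such that, for every $\theta\in\Theta$,
$$
L_n(\theta)\le\Lambda_n(\theta)+(1-\varepsilon)\frac k2\log n+o(\log n).
$$
If $V_\perp$ has no zero in $\Theta$, the remainder can be made $O(\sqrt{\log n})$ uniformly in $\theta$. If $V_\perp\equiv0$, it can be made $O(1)$ uniformly in $\theta$.

(ii) Every sequence of $(n,\varepsilon,\Theta)$ codes satisfies, at every interior point $\theta$ of $\Theta$,
$$
L_n(\theta)\ge\Lambda_n(\theta)-O(\sqrt{\log n}).
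$$
The constant may depend on $\theta$. The remainder is $O(1)$ if $V_\perp(\theta)=0$.

(iii) For every sequence of $(n,\varepsilon,\Theta)$ codes and every $\gamma>0$, the Lebesgue measure of
$$
\left\{\theta\in\Theta:\ L_n(\theta)\le\Lambda_n(\theta)+\Big((1-\varepsilon)\frac k2-\gamma\Big)\log n\right\} \tag{9}
$$
tends to zero.

**Remark 2.** Suppose that $\theta$ consists of all the free transition probabilities of a Markov source of order $m\ge0$. Then $V_\perp\equiv0$.

To see this, raise the transition probabilities to the power $1-s$ and renormalize with the Perron eigenvalue $\lambda(s)$ and its eigenvector. This gives a smooth curve $\theta(s)$ of Markov sources of order $m$ with
$$\log P_{\theta(s)}(x^n)=(1-s)\log P_\theta(x^n)-n\log\lambda(s)+O(1),$$
where the remainder has a bounded derivative in $s$. Hence $\imath_n-\theta'(0)\cdot S_n$ has bounded variance, and (3) gives $V_\perp=0$.

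For these classes the second-order term of (1) disappears. Rejecting sequences without regard to their probability is then optimal through the third order. □

**Remark 3.** Part of the gain can survive. Let the source be memoryless with $X=B_1+B_2$, where $B_1,B_2$ are independent Bernoulli($\theta$) variables. The component of $-\log P_\theta(X)$ orthogonal to the constants and the score is $2(\log2)(B_1-\theta)(B_2-\theta)$. Thus $\sqrt{V_\perp}=2\theta(1-\theta)\log2$, and $0<V_\perp<V$ for $\theta\neq\frac12$. □

For $\eta>0$, let $\Theta_\eta$ be the set of $\theta\in\Theta$ with $V_\perp(\theta)=0$ or $V_\perp(\theta)\ge\eta$. These sets increase to $\Theta$ as $\eta\downarrow0$.

*Proof of Converse Part:* For a bounded vector $u$, put
$$
z=\sqrt n\,\sigma(u)\,\Phi^{-1}(1-\varepsilon),\qquad\lambda=H_n+z,\qquad\theta'=\theta+u/\lambda.
$$
For large $n$ we have $\lambda\ge n/C$. Taylor's theorem and Lemma 1(d) give
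$$
\mathbb E_\theta\left|\lambda\frac{P_{\theta'}(X^n)}{P_\theta(X^n)}-\lambda-u\cdot S_n\right|\le\frac{Cn}\lambda\le C.
$$
Suppose that $P_{\theta'}(D_n^c)\le\varepsilon$. By (7),
$$
\begin{aligned}
\mathbb E_\theta[\mathbf 1_{D_n}\imath_n]&\ge\mathbb E_\theta\min\{\imath_n,\lambda+u\cdot S_n\}-\lambda\varepsilon-C\\
&=(1-\varepsilon)H_n-z\varepsilon-\mathbb E_\theta(W_n^u-z)_+-C\\
&\ge(1-\varepsilon)nH-\sqrt n\,\sigma(u)I(\varepsilon)-\delta_n(u)-C.
\end{aligned}\tag{10}
$$
The last step uses Lemma 2 and the identity $z\varepsilon+\mathbb E(\sigma\sqrt nZ-z)_+=\sigma\sqrt n\,I(\varepsilon)$.

Take $u=v$. If $\theta$ is an interior point, then $\theta'\in\Theta$ for large $n$. Hence (6) and (10) give
$$
L_n(\theta)\ge\Lambda_n(\theta)+\Delta(P_\theta)-\delta_n(v)-C. \tag{11}
$$
Since $\Delta\ge-1$, this proves (ii).

For (iii), we adapt the redundancy argument of [6], [7]. Let $B\subset\Theta$ have measure $|B|>0$, and let
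$$h_x(\theta)=\Big(\frac n{2\pi}\Big)^{k/2}e^{-n|\theta-\hat\theta(x)|^2/2}.$$
On $B\times D_n$, the density $P_\theta(x)/|B|$ has mass in $[1-\varepsilon,1]$, and the density $q(x)h_x(\theta)$ has mass at most one. The log-sum inequality for these two densities, followed by Lemma 1(e), gives
$$
\begin{aligned}
\frac1{|B|}\int_B\Delta(P_\theta)\,d\theta
&\ge\frac1{|B|}\int_B\mathbb E_\theta\big[\mathbf 1_{D_n}\log\big(|B|\,h_{X^n}(\theta)\big)\big]\,d\theta-1\\
&\ge(1-\varepsilon)\frac k2\log n-\big|\log|B|\big|-C.
\end{aligned}\tag{12}
$$

Suppose that the sets (9) have measure at least $2\delta>0$ for infinitely many $n$. Let $\Theta'$ consist of the points of $\Theta_\eta$ at distance at least $\eta$ from the boundary of $\Theta$. Choose $\eta$ so small that $|\Theta\setminus\Theta'|\le\delta$. On $\Theta'$, inequality (11) holds uniformly, with $\delta_n(v)=O(\sqrt{\log n})$. Let $B$ be the intersection of (9) with $\Theta'$, so that $|B|\ge\delta$. Averaging (11) over $B$ and using (12) gives $\gamma\log n\le O(\sqrt{\log n})$, a contradiction. □

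The direct part rests on the next theorem, which is proved in Section IV-B.

**Theorem 4 (Universal Rejection Rule).** Fix a regular class and $\eta>0$. For all large $n$ there is a rejection rule $M$ such that
$$
\mathbb E_\theta M=\varepsilon-\frac1n+O(n^{-2})\qquad(\theta\in\Theta^+), \tag{13}
$$
$$
\mathbb E_\theta[MW_n]=\sqrt{nV_\perp(\theta)}\;I(\varepsilon)+O(\sqrt g)\qquad(\theta\in\Theta,\ V_\perp(\theta)\ge\eta). \tag{14}
$$
The constants depend on $\eta$ but not on $\theta$.

*Proof of Direct Part:* Apply Theorem 2 to this rule. By (13), the result is an $(n,\varepsilon,\Theta)$ code for large $n$. For the remaining $n$, use an error-free code.

On $\Theta^+$, the function $\beta$ is within $O(n^{-2})$ of a constant, and its second derivatives are $O(n)$. Taylor's theorem with step $1/n$ therefore gives $\nabla\beta=O(1)$ on $\Theta$. If $V_\perp(\theta)=0$, then $|\mathbb E_\theta[MW_n]|\le\|W_n\|_2=O(1)$ by (5). Combining these facts with (14) and with (8) for $u=v$, we obtain
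$$
L_n(\theta)\le\Lambda_n(\theta)+(1-\varepsilon)\frac k2\log n+C_\eta\sqrt{\log n}\qquad(\theta\in\Theta_\eta,\ n\ge n_\eta).
$$
At the zeros of $V_\perp$, the last term can be replaced by $C_\eta$. This proves both uniform statements in (i).

In the general case, let $\eta=\eta(n)$ tend to zero so slowly that eventually $n\ge n_{\eta(n)}$ and $C_{\eta(n)}\le(\log n)^{1/4}$. Each $\theta\in\Theta$ eventually belongs to $\Theta_{\eta(n)}$. □

### B. Construction of the Rejection Rule

The rule should reject the sequences for which $W_{n,\theta}$ is large, but $\theta$ is unknown. We first construct a substitute for $W_{b,\theta}$, on blocks of length $b$, that does not involve $\theta$ and has almost no bias.

**Lemma 3.** Let $\omega$ be a smooth function on $U$, and let $d=40$. For each $b\ge2r_0$ there is a function $T:(\mathcal X^b)^d\to[-b^{3/5},b^{3/5}]$ with the following property. If $\theta\in\Theta^+$ and $X_{(1)},\dots,X_{(d)}$ are independent length-$b$ blocks drawn from $P_\theta$, then
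$$
|\mathbb E\,T|\le Cb^{-18},\qquad\|T-T^\circ\|_p\le C_p,\qquad\text{where }T^\circ:=\omega(\theta)\sum_{i=1}^dW_{b,\theta}(X_{(i)}).
$$

(*Proof*) For $\theta'\in\Theta^+$, put $F_{\theta'}=\omega(\theta')W_{b,\theta'}$. Lemma 1 and the convexity of $\Theta^+$ give
$$
\|F_{\theta'}\|_*\le C,\qquad\|F_{\theta'}-F_\theta\|_*\le C|\theta'-\theta|. \tag{15}
$$
All derivatives of $\theta\mapsto\mathbb E_\theta F_{\theta'}$ are $O(b)$. At $\theta=\theta'$ this function vanishes, and its gradient is
$$\omega\operatorname{Cov}(W_b,S_b)=\omega\, b\,(\nabla H-Jv)+O(1)=O(1).$$

By (A4), $\pi$ embeds a neighborhood of $\Theta^+$. Hence there is a smooth, compactly supported map $\Gamma:\mathbb R^{\mathcal X^{r_0}}\to\mathbb R^k$ with $\Gamma(\pi(\theta))=\theta$ near $\Theta^+$. Multiply $\theta\mapsto\mathbb E_\theta F_{\theta'}$ by a fixed smooth cutoff that equals one near $\Theta^+$ and has compact support in $U$. Compose the product with $\Gamma$, and call the result $G_{\theta'}$. All derivatives of $G_{\theta'}$ are $O(b)$ everywhere, and for $\theta\in\Theta^+$,
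$$
G_{\theta'}(\pi(\theta))=\mathbb E_\theta F_{\theta'},\qquad G_{\theta'}(\pi(\theta'))=0,\qquad DG_{\theta'}(\pi(\theta'))=O(1). \tag{16}
$$

Let $\hat\theta=\hat\theta(X_{(2)})$, and let $\zeta_i=\hat\pi(X_{(i)})-\pi(\hat\theta)$ for $i\ge3$. Define
$$
R=F_{\hat\theta}(X_{(1)})-\sum_{m=1}^{38}\frac1{m!}D^mG_{\hat\theta}(\pi(\hat\theta))[\zeta_3,\dots,\zeta_{m+2}].
$$
Given $X_{(2)}$, the $\zeta_i$ are independent with mean $\pi(\theta)-\pi(\hat\theta)$. By (16), $\mathbb E[R\mid X_{(2)}]$ is therefore a Taylor remainder of size at most $Cb|\hat\theta-\theta|^{39}$. Lemma 1(e) gives $|\mathbb ER|\le Cb^{-18}$.

Each $\zeta_i$ has all $L^p$ norms $O(b^{-1/2})$. Hence each term of the sum over $m$ has bounded $L^p$ norms, where for $m=1$ we use (16). By (15), (16) and Lemma 1(b), the conditional $L^p$ norm of $F_{\hat\theta}(X_{(1)})-F_\theta(X_{(1)})$ given $X_{(2)}$ is at most
$$C_p\big(\sqrt b\,|\hat\theta-\theta|+b|\hat\theta-\theta|^2\big).$$
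It follows that $\|R-F_\theta(X_{(1)})\|_p\le C_p$.

Let $T'$ be the sum of $R$ over the $d$ cyclic shifts of the blocks. It satisfies both required estimates, and $\|T'\|_p\le C_p\sqrt b$ for every $p$. Let $T$ be $T'$ clipped to $[-b^{3/5},b^{3/5}]$. For every $m$,
$$\mathbb E|T-T'|^p\le b^{-3m/5}\,\mathbb E|T'|^{p+m}\le C_{p,m}\,b^{p/2-m/10},$$
so both estimates also hold for $T$. □

*Proof of Theorem 4:* Choose a smooth $\omega$ that equals $V_\perp^{-1/2}$ wherever $V_\perp\ge\eta$.

*Step 1: Definition of the rule.* We read $x^n$ in stages. Let $\tau_0=n$. As long as $\tau_{j-1}>n^{1/3}$, put
$$
b_j=\lceil\sqrt{g\,\tau_{j-1}}\,\rceil,\qquad\ell_j=d(b_j+3g),\qquad\tau_j=\tau_{j-1}-\ell_j,\qquad t_j=n-\tau_j,
$$
with $t_0=0$. Let $N$ be the number of stages. Uniformly in $j$, we have $b_j\ge n^{1/6}$, $\ell_j=O(b_j)$ and $\ell_j/\tau_{j-1}=o(1)$. In particular, $0<\tau_N\le n^{1/3}$.

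Stage $j$ occupies the positions $(t_{j-1},t_j]$. It consists of $d$ blocks of length $b_j$, each preceded by a gap of length $3g$. Let $T_j$ and $T_j^\circ$ be the statistics of Lemma 3 evaluated on these blocks, and let $e_j=T_j-T_j^\circ$.

With $\mathcal A=[n^{-3},1-n^{-3}]$, define
$$
M_0=\varepsilon-\frac1n,\qquad a_j=\frac{I(M_{j-1})}{\sqrt{\tau_{j-1}}}\,\mathbf 1\{M_{j-1}\in\mathcal A\},\qquad M_j=M_{j-1}+a_jT_j. \tag{17}
$$
The rule is $M=M_N$. It does not depend on $\theta$.

We use the identities
$$
I'=-\Phi^{-1},\qquad I''=-\frac1I,\qquad I'''=\frac{I'}{I^2},\qquad I''''=-\frac{1+2I'^2}{I^3},
$$
and the Mills ratio bound $I(p)\le(1+|I'(p)|)\min\{p,1-p\}$. We have $|I'(p)|=O(\sqrt{\log n})$ when $\min\{p,1-p\}\ge n^{-3}/2$. Also,
$$|T_j|/\sqrt{\tau_{j-1}}\le Cg^{3/10}n^{-1/15}.$$
Consequently $|a_jT_j|=o(1)\min\{M_{j-1},1-M_{j-1}\}$, and all $M_j$ lie in $(0,1)$. Between $M_{j-1}$ and $M_j$, the function $I$ changes by a factor $1+o(1)$, and $I'$ changes by $o(1)$.

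*Step 2: Error probability.* By (S), we may treat all blocks as independent, at a cost $O(n^{-19})$ in total variation. Then $a_j\le1$ is independent of $T_j$, and Lemma 3 gives $\mathbb ET_j=O(n^{-3})$. Summing (17) over the $N\le n$ stages proves (13).

In the remaining steps we assume $V_\perp(\theta)\ge\eta$, so that $\omega^2V_\perp=1$. Within stage $j$ we write $b=b_j$, $\ell=\ell_j$ and $\tau=\tau_{j-1}$.

*Step 3: Evolution of $I(M_j)$.* This step is carried out with independent blocks. Lemmas 1 and 3 give
$$
\mathbb E(T_j^\circ)^2=db+O(1),\qquad\mathbb ET_j^2=db+O(\sqrt b),\qquad\mathbb ET_j^3=O(b),\qquad\mathbb ET_j^4=O(b^2). \tag{18}
$$
For the third moment, note that $\mathbb E(T_j^\circ)^3$ is a sum of $d$ third cumulants, and that every term containing $e_j$ is $O(b)$ by Hölder's inequality.

Suppose that $M_{j-1}\in\mathcal A$. With $I$ and $I'$ on the right evaluated at $M_{j-1}$, Taylor's theorem gives
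$$
I(M_j)=I\cdot\left[1+\frac{I'T_j}{\sqrt\tau}-\frac{T_j^2}{2\tau}+\frac{I'T_j^3}{6\tau^{3/2}}+O\Big(\frac{(1+I'^2)T_j^4}{\tau^2}\Big)\right].
$$
Both $b/\tau^{3/2}$ and $b^2/\tau^2$ are $O(g/\tau)$. Hence
$$
\mathbb E[I(M_j)\mid M_{j-1}]=I\cdot\left[1-\frac{\mathbb ET_j^2}{2\tau}+O\Big(\frac{(1+I'^2)g}\tau\Big)\right]. \tag{19}
$$

Put $\mu_j=\mathbb E[I(M_j)\mathbf 1\{M_j\in\mathcal A\}]$. Note that $M_j\in\mathcal A$ implies $M_{j-1}\in\mathcal A$. We have $\mathbb ET_j^2=(1+o(1))\ell$ and $(1+I'^2)g=o(\ell)$. The bracket in (19) is therefore at most $1-\ell/(3\tau)\le(\tau_j/\tau_{j-1})^{1/4}$. It follows that
$$
\mu_j\le(\tau_j/n)^{1/4}. \tag{20}
$$

Next, $I(1+I'^2)\le C\sqrt I$ on $(0,1)$, and $I=O(n^{-5/2})$ outside $\mathcal A$. Thus (19) and Jensen's inequality give
$$
\mu_j=\mu_{j-1}\Big(1-\frac{\mathbb ET_j^2}{2\tau}\Big)+O\Big(\frac{g\sqrt{\mu_{j-1}}}\tau+n^{-5/2}\Big).
$$
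Multiplying by $\sqrt{\tau_j}=\sqrt\tau\,\big(1-\frac\ell{2\tau}+O(g/\tau)\big)$, we obtain
$$
\sqrt{\tau_{j-1}}\,\mu_{j-1}-\sqrt{\tau_j}\,\mu_j=\frac{\mu_{j-1}}{\sqrt\tau}\cdot\frac{\ell+\mathbb ET_j^2}2+O\Big(\frac{g\sqrt{\mu_{j-1}}}{\sqrt\tau}+n^{-2}\Big). \tag{21}
$$

*Step 4: Gain from one stage.* We return to the law $P_\theta$. By (S), this changes the moments of the block statistics used below by $O(n^{-10})$.

Delete from $W_n$ the terms with $t-s\ge g$. Split the rest as $W'+W''$, where $W'$ contains the terms with $s\le t_{j-1}+g$. The pair $(a_j,W')$ is at distance at least $g$ from $T_j$. Since $|W'|\le Cn$ and $\mathbb ET_j=O(n^{-3})$, both $\mathbb E[a_jT_jW']$ and $\mathbb E[T_jW']$ are $O(n^{-2})$. Also, $a_j$ is at distance at least $g$ from $(T_j,W'')$. Hence
$$
\mathbb E[a_jT_jW_n]=\frac{\mu_{j-1}}{\sqrt\tau}\,\mathbb E[T_jW_n]+O(n^{-2}). \tag{22}
$$

By (5), $\omega\,\mathbb E[T_j^\circ W_n]=db+O(1)$. To evaluate $\mathbb E[e_jW_n]$, divide the terms of (4) into three groups.

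- The terms inside the blocks of stage $j$ add up to $T_j^\circ/\omega$.
- The terms with $t\le t_{j-1}$ or $s\ge t_j+g$ have mean zero and are at distance at least $g$ from $e_j$. They contribute $O(n^{-10})$.
- Every other term involves a position in a gap of stage $j$ or in $(t_j,t_j+g]$. These terms have total size $O(g)$. They contribute $O(g)$ because $\mathbb E|e_j|\le C$.

Therefore $\omega\,\mathbb E[T_jW_n]=db+\mathbb E[e_jT_j^\circ]+O(g)$. By (18) and Lemma 3, we also have $\mathbb ET_j^2=db+2\,\mathbb E[e_jT_j^\circ]+O(1)$. Eliminating the cross term gives
$$
\omega\,\mathbb E[T_jW_n]=\frac{\ell+\mathbb ET_j^2}2+O(g). \tag{23}
$$

*Step 5: Summation.* Since $\mathbb EW_n=0$, we have $\mathbb E[MW_n]=\sum_j\mathbb E[a_jT_jW_n]$. By (21)–(23), this sum telescopes:
$$
\omega\,\mathbb E[MW_n]=\sqrt n\,I(M_0)-\sqrt{\tau_N}\,\mu_N+O\Big(1+\sum_{j=1}^N\frac{g\sqrt{\mu_{j-1}}}{\sqrt{\tau_{j-1}}}\Big).
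$$
Here $\sqrt n\,I(M_0)=\sqrt n\,I(\varepsilon)+o(1)$, and $\sqrt{\tau_N}\,\mu_N\le1$ by (20). Using $\ell_j\ge\sqrt{g\tau_{j-1}}$ and (20), we bound the last sum by
$$
\sqrt g\sum_{j=1}^N\Big(\frac{\tau_{j-1}}n\Big)^{1/8}\frac{\ell_j}{\tau_{j-1}}\le\sqrt g\int_0^n\Big(\frac\tau n\Big)^{1/8}\frac{d\tau}\tau=8\sqrt g.
$$
This proves (14). □

**Remark 4.** For memoryless classes, (S) holds with $g=1$. The same proofs then replace each $O(\sqrt{\log n})$ in Theorem 3 by $O(1)$. □

**Remark 5.** Neither the rule (17) nor the set $D$ in Theorem 2 involves the cost function. One set of encoded sequences thus attains Theorem 3(i) for all regular costs and all sources in the class. This carries the observation of [5] over to universal codes, through the third order. □

## V. Optimum Second-Order Cost for an Almost Known Source

The converse used the error constraint only at one source, at distance $O(1/n)$ from $\theta$. We now show that $1/n$ is the scale on which the second-order gain is lost.

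### A. Definitions

**Definition 3.** For an interior point $\theta$ of $\Theta$ and $r\ge0$, let
$$\Theta_n=\{\theta+u/n:\ |u|_{J}\le r\},\qquad J=J(\theta).$$
Let $L_n^*(\theta,r)$ be the infimum of $L_n(\theta)$ over the codes whose error probability is at most $\varepsilon$ on all of $\Theta_n$. The case $r=0$ is coding for a known source.

### B. Second-Order Coding Theorem

**Theorem 5.** For a regular class, a regular cost function, an interior point $\theta$ and every $r\ge0$,
$$
L_n^*(\theta,r)=(1-\varepsilon)nH-\sqrt{n\Big(V_\perp+\big(\sqrt{V_\parallel}-rH\big)_+^2\Big)}\;I(\varepsilon)+o(\sqrt n).
$$

(*Proof*) Let $u^*$ be the point of the ball $\{|u|_J\le rH\}$ nearest to $v$ in the norm $|\cdot|_J$, and let $\sigma=\sigma(u^*)$. Since $|v|_J^2=V_\parallel$,
$$
\sigma^2=V_\perp+\big(\sqrt{V_\parallel}-rH\big)_+^2,\qquad u^{*\mathsf T}J(v-u^*)=rH\,|v-u^*|_J. \tag{24}
$$

For the lower bound, take $u=su^*$ with $0<s<1$ in (10). Since $\lambda/n\to H$, the point $\theta+u/\lambda$ lies in $\Theta_n$ for large $n$. Combine (10) with (6), and then let $s\uparrow1$.

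For the upper bound with $\sigma=0$, apply Theorem 2 to the constant rule $M\equiv\varepsilon-1/n$.

Now let $\sigma>0$. Fix $\gamma>0$ and put $\kappa=rI(\varepsilon)|v-u^*|_J/\sigma$. Let $M$ reject the largest values of $W_n^{u^*}$, taking a fractional value at the threshold, so that
$$\beta(\theta)=\varepsilon-\frac{\kappa+\gamma}{\sqrt n}.$$
By Lemma 1(b) and (c), the vector $(W_n^{u^*},S_n)/\sqrt n$ is bounded in $L^2$ and converges to a Gaussian vector with cross-covariance $J(v-u^*)$. Therefore
$$
\mathbb E_\theta[MW_n^{u^*}]=\sqrt n\,\sigma I(\varepsilon)+o(\sqrt n),\qquad
\nabla\beta(\theta)=\sqrt n\,\frac{I(\varepsilon)}\sigma J(v-u^*)+o(\sqrt n).
$$
The second derivatives of $\beta$ are $O(n)$, so
$$\sup_{\Theta_n}\beta\le\beta(\theta)+\frac{\kappa+o(1)}{\sqrt n}\le\varepsilon-n^{-2}$$
for large $n$. The code of Theorem 2 thus meets the error constraint. By (8),
$$
L_n(\theta)\le(1-\varepsilon)nH+\sqrt n\Big(H(\kappa+\gamma)-\sigma I(\varepsilon)-\frac{I(\varepsilon)}\sigma u^{*\mathsf T}J(v-u^*)\Big)+o(\sqrt n).
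$$
By (24), the last term in the parentheses cancels $H\kappa$. Letting $\gamma\downarrow0$ completes the proof. □

**Remark 6.** Theorems 3 and 5 show that every sequence of $(n,\varepsilon,\Theta)$ codes satisfies
$$
\liminf_{n\to\infty}\frac{L_n(\theta)-L_n^*(\theta,0)}{\sqrt n}\ge\big(\sqrt V-\sqrt{V_\perp}\big)I(\varepsilon)
$$
at every interior point, and that one sequence attains equality at all of them. The right-hand side is positive exactly when $\nabla H(\theta)\ne0$. An uncertainty of radius $\sqrt{V_\parallel}/(nH)$ in the norm $|\cdot|_J$ already incurs this entire second-order price. □

## Appendix A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1:* (a) Let $f_0(x_0)=\log P_\theta(x_0)$. For $j\ge1$, let $f_j(x_{-j}^0)$ be the difference in (A2). The chain rule gives
$$\log P_\theta(x^n)=\sum_{1\le s\le t\le n}f_{t-s}(x_s^t).$$
We have $|f_j|\le C\rho^j$. Since $f_j$ is a signed sum of at most four log-probabilities, (A1) gives $|\partial^\nu f_j|\le C_\nu(j+1)^{|\nu|}$. The interpolation inequality $\|f\|_{C^m}\le C\|f\|_{C^0}^{2/3}\|f\|_{C^{3m}}^{1/3}$ on small balls yields $|\partial^\nu f_j|\le C_\nu\rho^{j/2}$. This proves the norm bounds.

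Since $\mathbb E_\theta S_n=0$, we obtain (4) by taking $w_j$ to be $-f_j-u\cdot\nabla f_j$ minus its mean. The conditional probabilities of single symbols are bounded away from zero, and hence away from one. This gives $P_\theta(x^n)\le e^{-n/C}$.

(b) Expand the cumulant multilinearly, and consider a term with intervals $[s_i,t_i]$, $1\le i\le m$. Let $l=\sum_i(t_i-s_i)$, and call $\Sigma=\max t_i-\min s_i$ the span. Let $h$ be the largest distance at which the intervals split into a left group and a right group, with $h=0$ if they do not split. Then $\Sigma\le l+mh$.

A joint cumulant of two independent groups vanishes. Applying (A3) to the mixed moments therefore bounds the term by
$$C_m\rho^{h+l/2}\le C_m\rho^{\Sigma/(2m)}.$$
Up to translation there are at most $(\Sigma+1)^{2m}$ configurations of span $\Sigma$, and each has at most $n$ translates. Summation gives the bound $C_mn$.

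A central moment of even order $p$ is a sum of products of at most $p/2$ cumulants, which gives the $L^p$ bound. Finally, for functions that do not depend on $\theta$, differentiating the cumulant generating function gives
$$
\partial_i\operatorname{cum}_\theta(F_1,\dots,F_m)=\operatorname{cum}_\theta(F_1,\dots,F_m,\partial_i\log P_\theta). \tag{25}
$$
Repeated use of (25), the product rule and (a) bounds each derivative of $\mathbb E_\theta F_1$ by $O(n)$.

(c) The expansion in (a) is translation invariant. In each of the four listed means and covariances, a configuration of span $\Sigma$ occurs $(n-\Sigma)_+$ times, and its contribution decays exponentially in $\Sigma$. Each quantity is therefore $n$ times a limit plus $O(1)$.

By (25), all derivatives of these quantities are $O(n)$. The Arzelà–Ascoli theorem shows that the limits are smooth and that the derivatives converge. Since $\nabla H_n=\operatorname{Cov}(\imath_n,S_n)$, the limit for this covariance is $\nabla H$. In (5), a configuration occurs between $(|A|-\Sigma)_+$ and $|A|$ times, and the same argument applies.

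For a unit vector $u$, the Cauchy–Schwarz inequality and (b) give
$$
|\partial_u\pi|^2=\big|\mathbb E_\theta[(\hat\pi-\pi)\,u\cdot S_n]\big|^2\le\frac Cn\operatorname{Var}_\theta(u\cdot S_n).
$$
Hence $J$ is positive definite by (A4).

(d) This follows from $\partial_i\partial_jP_\theta=P_\theta\,(\partial_i\partial_j\log P_\theta+S_{n,i}S_{n,j})$, together with (a) and (c).

(e) Stationarity gives the mean of $\hat\pi$, and (b) gives its moments. An injective immersion satisfies $|\theta-\theta'|\le C|\pi(\theta)-\pi(\theta')|$ on a compact set. Thus $|\hat\theta-\theta|\le2C|\hat\pi-\pi(\theta)|$. □

*Proof of Lemma 2:* If $\sigma=0$, then $\|W_n^u\|_2=O(1)$ by (5), which suffices.

Otherwise, put $\varsigma=\sigma\sqrt n$ and $h(x)=(x-z)_+$. We use Stein's method for locally dependent sums. By [18, Lemma 2.4] and rescaling, the equation
$$\varsigma^2f'(x)-xf(x)=h(x)-\mathbb Eh(\varsigma Z)$$
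has a solution with $|f|\le2$, $|f'|\le1/\varsigma$ and $|f''|\le2/\varsigma^2$ almost everywhere.

Let $\xi_i$ be the sum of the terms of (4) with $(i-1)g<t\le ig$ and $t-s<g$. Then $\mathbb E\xi_i=0$, and $\|\xi_i\|_3\le C\sqrt g$ by Lemma 1(b). The sum $W=\sum_i\xi_i$ differs from $W_n^u$ by $O(n^{-19})$. Put
$$\xi_i'=\sum_{|j-i|\le2}\xi_j,\qquad\xi_i''=\sum_{|j-i|\le4}\xi_j.$$
Up to the errors in (S), $\xi_i$ is independent of $W-\xi_i'$, and $(\xi_i,\xi_i')$ is independent of $W-\xi_i''$. Taylor's theorem therefore gives
$$
\begin{aligned}
\mathbb E[\xi_if(W)]&=\mathbb E[\xi_i\xi_i'f'(W-\xi_i'')]+O(g^{3/2}/\varsigma^2)\\
&=\mathbb E[\xi_i\xi_i']\;\mathbb Ef'(W)+O(g^{3/2}/\varsigma^2).
\end{aligned}
$$
There are $O(n/g)$ indices, and $\sum_i\mathbb E[\xi_i\xi_i']=\varsigma^2+O(1)$ by (5) and (S). Summing over $i$, we obtain
$$
|\mathbb Eh(W)-\mathbb Eh(\varsigma Z)|\le\frac{Cn\sqrt g}{\varsigma^2}+\frac C\varsigma\le\frac{C\sqrt g}{\sigma^2}.\qquad\square
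$$
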